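# Heuristic Search for m Best Solutions with Randomly Perturbed Costs: How the Price of Heuristic Error Falls with m

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how the effort of Best-First Search depends jointly on the number of solutions m and on the error of the heuristic. The problem is arbitrary, except that its cost contains d independent random weights of density at most φ, and distinct solutions use distinct subsets of them. The heuristic is admissible, with additive error at most Δ at every node. Let

$$\lambda=2d\varphi\Delta,\qquad \Gamma(m,\lambda)=\sqrt{\ln^2m+\tfrac{\pi^2}{3}\lambda}\;-\;\ln m .$$

We prove that, on a search tree of depth N, the logarithm of the number of nodes that m-A\* expands per solution has expectation at most Γ + ln(25dN). The leading term is attained, with its constant, whenever Γ ≫ ln d and ln m + √λ = o(d). The expected number of nodes per solution is at most e^{O(Γ)} times a polynomial. The exponent is of order √λ for one solution, and only of order λ/ln m once ln m exceeds √λ. We derive corresponding bounds for Depth-First Branch and Bound and for graphical models with perturbed unary costs.

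## 1 Introduction

Best-First Search and Branch and Bound can be asked for the m best solutions of an optimization problem by letting them run past the first one. Dechter and Flerova [5] analyzed the resulting algorithms, m-A\* and m-B&B. They showed that m-A\* is optimally efficient, and that with an exact heuristic it expands at most N nodes per solution. For an inexact heuristic they identified the nodes that must be expanded in terms of $C_m^*$, the cost of the m-th best solution. They also observed experimentally that the run-time of their Branch and Bound algorithm often grows with m more slowly than their bounds suggest.

This leaves open how large the explored search space is as a function of m. In the worst case there is no useful answer. If all solutions have nearly equal costs, an arbitrarily small heuristic error forces an exhaustive search. We therefore use smoothed analysis [18]: an adversary chooses the problem, some of its weights are perturbed at random, and the adversary then chooses the search tree and a heuristic of bounded error.

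The main contribution (Section 3) is a growth law that holds at every rank and for every set of feasible solutions. If R is the number of solutions of cost at most $C_m^*+\Delta$, then

$$\mathbb E\,\ln^2R\;\le\;\ln^2(25dm)+\tfrac{\pi^2}{3}\lambda .$$

Up to lower-order terms, the squared logarithm of the rank thus grows at most linearly with the cost. The constant π²/3 is the one in the Hardy–Ramanujan formula for partitions into distinct parts [10], and it cannot be improved. A second argument bounds $\mathbb ER$ itself, losing a constant factor in the exponent Γ.

The difficulty is that both the threshold $C_m^*$ and the solutions below it depend on the noise. We cannot delete the m−1 best solutions and then apply a result about the optimum.

Section 4 extends the analysis to depth-first search, Section 5 applies it to graphical models, and Section 6 discusses earlier work. We consider minimization throughout.

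## 2 Background

**Perturbed problems.** A problem is a set of solutions $\mathcal S\subseteq\{0,1\}^d$ with costs

$$c(x)=c_0(x)+\sum_{i=1}^d\xi_ix_i .$$

The set $\mathcal S$ and the real function $c_0$ are arbitrary and fixed in advance. The weights $\xi_i$ are independent, and each has a density bounded by φ. For paths in an acyclic graph with perturbed arcs, $x_i$ indicates the use of arc i. For a graphical model with perturbed unary costs, $x_i$ indicates a variable-value pair.

Almost surely the costs are distinct, and we denote them by $C_1^*<C_2^*<\cdots$. We fix $1\le m\le|\mathcal S|$ and Δ > 0, and write

$$R=R_m(\Delta)=|\{x\in\mathcal S: c(x)\le C_m^*+\Delta\}| .$$

With λ and Γ as in the abstract,

$$\Gamma\,(\Gamma+2\ln m)=\tfrac{\pi^2}{3}\lambda,\qquad \Gamma=\Theta\!\left(\frac{\lambda}{\sqrt\lambda+\ln m}\right).\tag{1}$$

**Search.** A search tree is a finite rooted tree of depth at most N whose leaves correspond one-to-one to the solutions. A graph is searched through its tree of paths. Let $f^*(n)$ be the least cost of a solution below node n. An evaluation function f has *error at most Δ* if f = c at the leaves and

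$$f^*(n)-\Delta\le f(n)\le f^*(n)$$

at every node. For f = g + h this says that $h^*-\Delta\le h\le h^*$. In particular, we assume that nodes with no solution below them are recognized and omitted. The tree and f may depend on ξ in any way.

Algorithm m-A\* [5] starts with the root in a list OPEN and repeatedly removes a node of least f. It outputs the node if it is a leaf. Otherwise it *expands* the node by inserting its children. It stops after m outputs, which are the m best solutions in order.

## 3 Best-First Search with Perturbed Costs

### 3.1 The Size of the Explored Search Space

**Theorem 1.** *Let T be the number of nodes expanded by m-A\* on a perturbed problem, using an evaluation function of error at most Δ.*

1. $\mathbb E\ln(T/m)\le\Gamma+\ln(25dN)$.
2. $\mathbb E\,T\le K\,Nm\,(1+\ln m)^3e^{K\Gamma}$, *for an absolute constant K.*
3. *Consider any sequence of parameters for which $L=\sqrt{\ln^2m+\pi^2\lambda/3}$ satisfies $L\to\infty$ and $L=o(d)$. There are perturbed problems with N = d, and consistent evaluation functions of error Δ, such that for every fixed ε > 0,*
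$$\Pr[\,\ln(T/m)\ge(1-\varepsilon)\Gamma-\ln L\,]\to1 .$$

By (1), the expected number of expansions per solution is polynomial in N and d whenever

$$\Delta=O\!\left(\frac{\ln d\,(\ln d+\ln m)}{d\varphi}\right).$$

In the range of part 3, no error of larger order has this guarantee. A request for many solutions therefore tolerates a weaker heuristic.

*Example 1.* Let λ = 100 and consider only the leading term $me^\Gamma$. We have Γ ≈ 18.1 for m = 1 and Γ ≈ 9.0 for m = 10⁶. The leading term for a million solutions is only about a hundred times that for one.

The upper bounds are obtained by counting solutions.

**Proposition 1.** $T\le NR$.

*Proof.* Before termination, one of the m best solutions has not been output. It or one of its ancestors is in OPEN, with $f\le C_m^*$. Every expanded node n therefore has $f(n)\le C_m^*$, and so $f^*(n)\le C_m^*+\Delta$. Hence n is a proper ancestor of one of the R solutions, each of which has at most N proper ancestors. ∎

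### 3.2 The Growth Law

Let $H(p)=-p\ln p-(1-p)\ln(1-p)$, and let $p_i(n)$ be the fraction of the n best solutions that have $x_i=1$. Subadditivity of entropy, applied to the uniform distribution on these solutions, gives

$$\ln n\le\sum_{i=1}^dH(p_i(n)).\tag{2}$$

Call coordinate i *balanced at rank n* if each of its two values occurs in at least m of the n best solutions. Define

$$Y_i=\sum_{\substack{n\le R\\ i\text{ balanced at }n}}\frac{H(p_i(n))}{n+1}.$$

The following bound does not depend on m or on the problem.

**Lemma 1.** $\mathbb E\,Y_i\le\frac{\pi^2}{3}\varphi\Delta$.

*Proof.* Fix all weights except $\xi_i$. Let $a_1\le a_2\le\cdots$ be the costs of the solutions with $x_i=0$, and let $b_1+\xi_i\le b_2+\xi_i\le\cdots$ be the costs of those with $x_i=1$. Pad both lists with +∞. The numbers $a_j$ and $b_l$ do not depend on $\xi_i$. If $a_m$ or $b_m$ is infinite, then $Y_i=0$. Otherwise truncate the lists:

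$$\bar a_j=\min(a_j,\,a_m+\Delta),\qquad \bar b_l=\min(b_l,\,b_m+\Delta).$$

The increments $\delta_j=\bar a_{j+1}-\bar a_j$ and $\delta'_l=\bar b_{l+1}-\bar b_l$ are nonnegative, and

$$\sum_{j\ge m}\delta_j=\sum_{l\ge m}\delta'_l=\Delta.\tag{3}$$

Fix $j,l\ge m$. Suppose that $j+l\le R$, and that the j + l best solutions consist of j from the first list and l from the second. Then

$$a_j\le b_{l+1}+\xi_i,\qquad b_l+\xi_i\le a_{j+1},$$

$$\max(a_j,\,b_l+\xi_i)\le C_m^*+\Delta\le\min(a_m,\,b_m+\xi_i)+\Delta .$$

These inequalities imply $a_j=\bar a_j$, $b_l=\bar b_l$ and

$$\bar a_j-\bar b_{l+1}\le\xi_i\le\bar a_{j+1}-\bar b_l .$$

This interval has length $\delta_j+\delta'_l$. The conditional expectation of $Y_i$ is therefore at most

$$\varphi\sum_{j,l\ge m}(\delta_j+\delta'_l)\,\frac{H\big(j/(j+l)\big)}{j+l+1}.\tag{4}$$

For fixed j, the function $yH(j/y)$ is increasing for y > j, since its derivative is $\ln\frac{y}{y-j}$. For an integer n > j it follows that

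$$\int_n^{n+1}\frac{H(j/y)}{y}\,dy\ge nH(j/n)\int_n^{n+1}\frac{dy}{y^2}=\frac{H(j/n)}{n+1}.$$

Summing over n and substituting p = j/y gives

$$\sum_{n>j}\frac{H(j/n)}{n+1}\le\int_0^1\frac{H(p)}{p}\,dp=\int_0^1\frac{-\ln(1-p)}{p}\,dp=\frac{\pi^2}{6}.$$

So each $\delta_j$ has coefficient at most $\varphi\pi^2/6$ in (4). The same holds for each $\delta'_l$, because H(p) = H(1−p). Now apply (3). ∎

We can conclude:

**Theorem 2 (growth law).** *Every perturbed problem satisfies* $\mathbb E\ln^2R\le\ln^2(25dm)+\frac{\pi^2}{3}\lambda$.

*Proof.* Put $n_0=2dm$ and let $n_0\le n\le R$. A coordinate that is not balanced at rank n contributes at most $H(m/n)\le\frac mn(1+\ln n)$ to (2). Also

$$\ln^2(n+1)-\ln^2n\le\frac1n\Big(2\ln n+\frac1n\Big)\le\frac{2\ln n}{n+1}+\frac{2(1+\ln n)}{n^2}.$$

Applying (2) to the first term on the right, and using $2dm+2\le2n_0$, we get

$$\ln^2(n+1)-\ln^2n\le2\sum_{i\text{ balanced at }n}\frac{H(p_i(n))}{n+1}+2n_0\,\frac{1+\ln n}{n^2}.$$

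Sum this over $n_0\le n<R$. Comparison with an integral gives

$$\sum_{n\ge n_0}\frac{1+\ln n}{n^2}\le\frac{1+\ln n_0}{n_0^2}+\frac{2+\ln n_0}{n_0}\le\frac{3(2+\ln n_0)}{2n_0}.$$

Hence

$$\ln^2R\le\ln^2n_0+3\ln n_0+6+2\sum_iY_i ,$$

which also holds trivially when $R\le n_0$. The first three terms add up to at most $(\ln n_0+2.5)^2\le\ln^2(25dm)$. By Lemma 1, the last term has expectation at most $\pi^2\lambda/3$. ∎

Jensen's inequality and the triangle inequality now give

$$\mathbb E\ln R\le\sqrt{\ln^2m+\pi^2\lambda/3}+\ln(25d).$$

Together with Proposition 1, this proves part 1 of Theorem 1. The argument needs only that each weight has density at most φ *conditionally on the others*, so part 1 also covers dependent noise with this property.

### 3.3 The Expected Number of Nodes

Theorem 2 does not exclude rare perturbations with very large R. To control them, we first prove a second-moment estimate at the optimum. We then move it to rank m by sampling, and gain the factor ln m by splitting the coordinates into blocks.

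A *box* in $\{0,1,2,3\}^B$ consists of a set $U\subseteq B$ and two values $a_i<b_i$ for each $i\in U$. Its *corners* are the elements of $\prod_{i\in U}\{a_i,b_i\}$. A set Z *shatters* the box if every corner is the restriction to U of a member of Z. The next lemma is a standard form of the arguments of Pajor [15] and Natarajan [14].

**Lemma 2.** *Every $Z\subseteq\{0,1,2,3\}^B$ shatters at least |Z| boxes.*

*Proof.* We use induction on |B|, the case B = ∅ being immediate. Choose a coordinate, and let $Z_a$ consist of the members having value a there, with that coordinate deleted. Since $q\le1+\binom q2$ for every integer q ≥ 1,

$$|Z|\le\Big|\bigcup_aZ_a\Big|+\sum_{a<b}|Z_a\cap Z_b| .$$

A box shattered by the union is shattered by Z. A box shattered by $Z_a\cap Z_b$, extended by the pair a < b in the chosen coordinate, is also shattered by Z. All these boxes are distinct. ∎

For $\mathcal S'\subseteq\mathcal S$ and a set B of coordinates, let $X_B(\mathcal S')$ be the number of distinct restrictions $x_B$ among the $x\in\mathcal S'$ with $c(x)\le\min_{\mathcal S'}c+\Delta$. Put $X_B(\emptyset)=0$.

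**Lemma 3.** *If $\mathcal S'$ is chosen independently of ξ, then* $\mathbb E\,X_B(\mathcal S')^2\le\exp\big(2\sqrt{26|B|\varphi\Delta}\big)$.

*Proof.* Fix a nonempty $\mathcal S'$ and the weights outside B. For each restriction v occurring in $\mathcal S'$, let c′(v) be the least cost of a member with that restriction.

Encode a pair (v, v′) of such restrictions by $z=v+2v'\in\{0,1,2,3\}^B$, and give z the cost $c'(v)+2c'(v')$. The encoding is injective, and this cost is a fixed function of z plus $\xi_B\cdot z$. Let Z be the set of codes whose cost is within 3Δ of the least cost of a code. Then $X_B^2\le|Z|$.

Fix a box with |U| = s ≥ 1, and also fix the weights outside U. We may assume that every corner is the restriction of some code, since otherwise the box is never shattered. If Z shatters the box, then the cheapest codes at any two opposite corners differ in cost by at most 3Δ. Writing $y_i=(b_i-a_i)\xi_i$, this says

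$$|\theta_\sigma+\sigma\cdot y|\le3\Delta\qquad\text{for all }\sigma\in\{-1,1\}^U,$$

where the numbers $\theta_\sigma$ do not depend on y.

Let A be the convex set of vectors y satisfying these inequalities. Any two points of A are at $\ell_1$-distance at most 6Δ, so A − A has volume at most $(12\Delta)^s/s!$. The Brunn–Minkowski inequality gives $\operatorname{vol}(A-A)\ge2^s\operatorname{vol}(A)$. Thus the box is shattered with probability at most

$$\frac{(6\varphi\Delta)^s}{s!\,\prod_{i\in U}(b_i-a_i)} .$$

Since $\sum_{0\le a<b\le3}\frac1{b-a}=\frac{13}3$, Lemma 2 yields

$$\mathbb E|Z|\le\sum_{s\ge0}\binom{|B|}{s}\frac{(26\varphi\Delta)^s}{s!}\le\sum_{s\ge0}\frac{(26|B|\varphi\Delta)^s}{(s!)^2}\le e^{2\sqrt{26|B|\varphi\Delta}}.\qquad∎$$

**Theorem 3.** *Every perturbed problem satisfies $\mathbb ER\le4m\,e^{\sqrt{13\lambda}}$. If m ≥ 6 and μ = ln(m/2), then also*

$$\mathbb ER\le110\,m\,\mu^3e^{26\lambda/\mu}.$$

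*Proof.* Let $W=\{x\in\mathcal S:C_m^*\le c(x)\le C_m^*+\Delta\}$ and $Q=|W|/m$, so that $R\le m(1+Q)$.

*Sampling.* Following Clarkson and Shor [3], form $\mathcal S'$ by keeping each solution independently with probability 1/m. Given ξ, let $\mathcal E$ be the event that none of the m−1 best solutions is kept. It has probability at least 1/e, and it is independent of the choices made inside W. On $\mathcal E$, every kept member of W is within Δ of the optimum of $\mathcal S'$.

Taking B to be all coordinates, we get $\mathbb E[X_B\mid\xi]\ge Q/e$. Lemma 3 gives $\mathbb EX_B\le e^{\sqrt{13\lambda}}$, and the first bound follows.

*Blocks.* Now let m ≥ 6, and let r be an integer with 1 ≤ r ≤ μ. Since $m\le2^d$, we have r ≤ d. Partition the coordinates into blocks $B_1,\dots,B_r$ of size at most 2d/r.

For each j, divide W into classes according to the restriction to $B_j$. Call a class *heavy* if it has more than m members, and *light* otherwise. Let $\ell_j$ be the total size of the light classes. Each block has at most Q heavy classes, and a solution is determined by its r restrictions. At most $Q^r$ solutions can therefore lie in heavy classes for all blocks, so

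$$mQ\le Q^r+\sum_j\ell_j .$$

Consequently,

$$Q^{r-1}\le m/2\quad\Longrightarrow\quad Q\le\frac2m\sum_j\ell_j.\tag{5}$$

A light class of size q meets $\mathcal S'$ with probability $1-(1-1/m)^q\ge(1-1/e)\,q/m$, by concavity in q. On $\mathcal E$, distinct classes that meet $\mathcal S'$ contribute distinct restrictions to $X_{B_j}$. Hence

$$\mathbb E[X_{B_j}\mid\xi]\ge\frac{1-1/e}{e}\cdot\frac{\ell_j}{m}\ge\frac{\ell_j}{5m}.$$

By Jensen's inequality and Lemma 3, $\mathbb E(\ell_j/m)^2\le25\,e^{2\sqrt{26\lambda/r}}$. With (5) and the Cauchy–Schwarz inequality this gives

$$\mathbb E\big[Q^2;\;Q^{r-1}\le m/2\big]\le100\,r^2e^{2\sqrt{26\lambda/r}}.\tag{6}$$

*Choosing r.* Let $I_r$ be the event $e^{\mu/r}<Q\le e^{\mu/(r-1)}$, with no upper limit when r = 1. On $I_r$ we have $Q^{r-1}\le m/2$ and $Q\le e^{-\mu/r}Q^2$. By (6),

$$\mathbb E[Q;I_r]\le100\,r^2\exp\Big(2\sqrt{26\lambda/r}-\mu/r\Big)\le100\,r^2e^{26\lambda/\mu}.$$

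The last step uses $2\sqrt{ab}\le a+b$ with a = μ/r and b = 26λ/μ. Outside $I_1,\dots,I_{\lfloor\mu\rfloor}$ we have $Q\le e^2$. Summing gives $\mathbb EQ\le e^2+100\mu^3e^{26\lambda/\mu}$, and the second bound follows because μ > 1. ∎

Part 2 of Theorem 1 follows from (1) and Proposition 1. Use the first bound of Theorem 3 when $\ln m\le\sqrt\lambda$, and the second when $\ln m>\sqrt\lambda$ and m ≥ 6. In the remaining case λ < 3, and the first bound is O(m).

### 3.4 The Exponent is Attained

Let $\mathcal S=\{0,1\}^d$, let $c_0$ be constant, and let each $\xi_i$ be uniform on $[-\frac1{2\varphi},\frac1{2\varphi}]$. Use the complete binary search tree, with $f=f^*-\Delta$ at internal nodes. This function is nondecreasing along paths, that is, consistent.

Multiply all costs by 2dφ, so that Δ becomes λ. The numbers $u_i=2d\varphi|\xi_i|$ are uniform on [0, d], and flipping a set S of coordinates of the optimum costs $u(S)=\sum_{i\in S}u_i$. Put

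$$\rho(t)=|\{S:u(S)\le t\}|,\qquad\psi(\beta)=\sum_i\ln(1+e^{-\beta u_i}),\qquad\kappa=\pi^2/12 .$$

Since $e^{\psi(\beta)}=\sum_Se^{-\beta u(S)}$,

$$\ln\rho(t)\le\psi(\beta)+\beta t\qquad\text{for all }\beta>0,\ t\ge0.\tag{7}$$

We reverse this inequality by the classical method of exponential tilting.

**Lemma 4.** *Let $L\to\infty$ and $L=o(d)$, and fix a compact interval $I\subset(0,\infty)$. With probability tending to 1, uniformly over $t/L^2\in I$, there is $\beta_t=(1+o(1))\sqrt{\kappa/t}$ such that*

$$\ln\rho(t)\ge\psi(\beta_t)+\beta_tt-\tfrac12\ln L-O(1),\qquad\ln\rho(t)=(2+o(1))\sqrt{\kappa t}.$$

*Proof.* Consider the functions

$$g_0(y)=\ln(1+e^{-y}),\quad g_1(y)=\frac y{1+e^y},\quad g_2(y)=\frac{y^2e^y}{(1+e^y)^2},\quad g_3(y)=y^3e^{-y}.$$

Each has derivative $O(e^{-y/2})$ on $[0,\infty)$, and $\int_0^\infty g_0=\int_0^\infty g_1=\kappa$. Let $\nu(y)=|\{i:u_i\le y\}|$. For each of these functions g, integration by parts gives

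$$\sum_ig(\beta u_i)-\frac1\beta\int_0^\infty g=-\int_0^\infty\beta g'(\beta y)\,(\nu(y)-y)\,dy .$$

Let βL range over a fixed compact subset of (0, ∞). For some constant a > 0, the right side is bounded in absolute value by

$$O(1/L)\int_0^\infty e^{-ay/L}\,|\nu(y)-y|\,dy,$$

which does not depend on β. The variable ν(y) has mean min(y, d) and variance at most y. The bound therefore has expectation $O(\sqrt L+Le^{-ad/L})=o(L)$. By Markov's inequality, with probability tending to 1 and uniformly in β,

$$\sum_ig(\beta u_i)=\frac{1+o(1)}\beta\int_0^\infty g.\tag{8}$$

Fix weights for which (8) holds. Draw a random set S by including each i independently with probability $1/(1+e^{\beta u_i})$, so that S has probability $e^{-\beta u(S)-\psi(\beta)}$. The mean of u(S) is continuous in β, and by (8) for $g_1$ it equals $(1+o(1))\kappa/\beta^2$. Choose $\beta=\beta_t$ so that this mean is t. Then $\beta_t=(1+o(1))\sqrt{\kappa/t}$.

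The variable $V=\beta_tu(S)$ is a sum of independent terms. By (8) for $g_2$ and $g_3$, its variance is Θ(L), and the third absolute central moments of its terms sum to O(L). The Berry–Esseen theorem bounds the distance between its distribution function and the matching normal one by a constant times that sum divided by the variance to the power 3/2. Here this is $O(L^{-1/2})$. For a sufficiently large constant A and large L, it follows that

$$\Pr[\beta_tt-A<V\le\beta_tt]\ge L^{-1/2}.$$

Each set in this event is counted by ρ(t) and has probability at most $e^{A-\beta_tt-\psi(\beta_t)}$. This proves the first claim. The second follows from the first, from (7), and from (8) for $g_0$. ∎

*Proof of Theorem 1, part 3.* By passing to subsequences, we may assume that $(\ln m)/L\to\gamma\in[0,1]$. All statements below hold with probability tending to 1.

Let $t_m$ be the m-th smallest value of u(S), and let $t=t_m+\lambda$. Then $\rho(t_m)=m$ and $\rho(t)=R$. Lemma 4 and the monotonicity of ρ give $4\kappa t_m/L^2\to\gamma^2$, including when γ = 0. Since $4\kappa\lambda=L^2-\ln^2m$, we get $4\kappa t/L^2\to1$. Hence $\ln R=(1+o(1))L$.

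If γ < 1, then $\Gamma=(1-\gamma+o(1))L$, and so $\ln(R/m)=(1+o(1))\Gamma$.

If γ = 1, apply the lower bound of Lemma 4 at t, and apply (7) at $t_m$ with the same $\beta_t$. Subtracting gives

$$\ln(R/m)\ge\beta_t\lambda-\tfrac12\ln L-O(1).$$

Here $\beta_t=(1+o(1))\,2\kappa/L$, while $\Gamma=4\kappa\lambda/(L+\ln m)$. Thus $\beta_t\lambda=(1+o(1))\Gamma$.

Finally, in the original units, at least R−1 solutions have cost strictly below $C_m^*+\Delta$. All their proper ancestors have $f<C_m^*$, so m-A\* expands them before it outputs the m-th solution. Counting only their parents gives $T\ge(R-1)/2$, and the claim follows. ∎

The lower bound is not specific to m-A\*. By the optimal efficiency theorem of [5], an algorithm that learns the problem only by expanding nodes, uses the same heuristic, and is correct whenever the heuristic is admissible must expand every node reached by a path on which $f<C_m^*$. The nodes counted above are of this kind.

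## 4 Branch and Bound with Perturbed Costs

Algorithm m-B&B [5] searches depth first and prunes a node when its evaluation exceeds the current upper bound on $C_m^*$. If Δ is known, a good initial bound can be found by depth-first search as well.

**Theorem 4.** *Suppose that f has error at most a known Δ. A depth-first algorithm, storing only the current path and a list of m solutions, finds the m best solutions with at most*

$$N\,R_m(3\Delta)+O\!\left(mN\log\Big(2+\frac{C_m^*-C_1^*}{\Delta}\Big)\right)$$

*expansions. On a perturbed problem, the first term has expectation $O(Nm(1+\ln m)^3)\,e^{O(\Gamma)}$.*

*Proof.* To *test* a threshold t, search depth first, visiting only nodes with f ≤ t. Call a visited node a *tip* if it has no child with f ≤ t. Stop and answer "high" as soon as m tips are found, and otherwise answer "low". Every visited node lies on the path to a tip that was found, so a test takes at most mN expansions.

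Distinct tips have disjoint subtrees, each containing a solution of cost at most t + Δ. So "high" implies $C_m^*\le t+\Delta$. In a completed search every solution of cost at most t is a tip, so "low" implies $C_m^*>t$.

Use the thresholds $t_j=f(\text{root})+(j-1)\Delta$. The threshold $t_0$ is low, and every $t_j\ge C_m^*$ is high. Since $f(\text{root})\ge C_1^*-\Delta$, doubling and bisection find a low $t_j$ with $t_{j+1}$ high in $O(\log(2+(C_m^*-C_1^*)/\Delta))$ tests.

Then $U=t_j+2\Delta$ satisfies $C_m^*\le U<C_m^*+2\Delta$. Run m-B&B with initial bound U. Each node it expands is a proper ancestor of a solution of cost at most $C_m^*+3\Delta$. The expectation bound follows from Theorem 3 and from $\Gamma(m,3\lambda)\le3\Gamma(m,\lambda)$. ∎

## 5 Applications to Graphical Models

### 5.1 Perturbed Graphical Models

Let $\mathcal M$ be a graphical model with N variables, domains of size at most k, and a set **F** of finite-valued cost functions given as tables. Its perturbation adds an independent weight of density at most φ to each variable-value pair. This is a perturbed problem with d ≤ Nk, and we search its tree of partial assignments. Arithmetic on real numbers has unit cost, and "poly" denotes a polynomial in the size of $\mathcal M$.

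### 5.2 Bucket Elimination Followed by Best-First Search

Algorithm BE-Greedy-m-BF [5] computes an exact heuristic by bucket elimination, in time exponential in the induced width of the whole model. Theorem 1 bounds the price of leaving some functions out of the elimination.

**Theorem 5.** *Suppose we are given a partition $\mathbf F=\mathbf F'\cup\mathbf F''$ and an ordering along which $\mathbf F'$ has induced width w. Suppose also that $\sum_{F\in\mathbf F''}(\max F-\min F)\le\Delta$. Then the m best solutions of the perturbed model can be found exactly in expected time*

$$\big(k^{w+1}+m\,e^{O(\Gamma(m,\,2Nk\varphi\Delta))}\big)\cdot\mathrm{poly},$$

*whatever the induced width of **F**.*

*Proof.* Replace each function of $\mathbf F''$ by its minimum, keeping the noise. The resulting cost c′ satisfies c − Δ ≤ c′ ≤ c. Unary noise does not change the width. Bucket elimination [4] therefore computes, in time $k^{w+1}\,\mathrm{poly}$, tables that give the best c′-completion cost of any assignment to a prefix of the ordering.

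Use this value as f at internal nodes, and use c at the leaves. The error is at most Δ. Each expansion, including its queue operations, takes polynomial time, and ln m ≤ N ln k. Apply part 2 of Theorem 1. ∎

### 5.3 Approximation Algorithms as Heuristics

Fix k and a class of models closed under conditioning and under adding unary functions. We consider randomized algorithms that are always correct, and define two exponents.

- α(ε) is the infimum of all a ≥ 0 such that an assignment of cost at most $C_1^*+\varepsilon N$ can be found in expected time $e^{aN}\mathrm{poly}$, on every model in the class.
- σ(φ) is the infimum of all a ≥ 0 such that the m best solutions can be found in expected time $m\,e^{aN}\mathrm{poly}$, for every m, every model in the class and every perturbation of density at most φ. The expectation includes the noise.

**Theorem 6.** *For such a class and all ε, φ > 0,*

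$$\alpha(1/\varphi)\le\sigma(\varphi)\le\alpha(\varepsilon)+\sqrt{26k\varphi\varepsilon}.$$

*Consequently $\lim_{\varphi\to\infty}\sigma(\varphi)=\lim_{\varepsilon\to0}\alpha(\varepsilon)$.*

*Proof.* For the first inequality, add noise uniform on [0, 1/φ] and solve exactly with m = 1. Every assignment receives total noise in [0, N/φ], so the result is within N/φ of the original optimum.

For the second, take any a > α(ε) and a corresponding approximation algorithm. At each internal node, run it on the conditioned perturbed model. Let f be the cost of the returned completion minus εN. For all coin tosses, f has error at most Δ = εN.

By Proposition 1, m-A\* makes at most 1 + kNR evaluations. Each takes expected time $e^{aN}\mathrm{poly}$, conditionally on the noise and on the past. Since $\lambda\le2k\varphi\varepsilon N^2$, Theorem 3 gives $\mathbb ER\le4m\,e^{N\sqrt{26k\varphi\varepsilon}}$.

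Both exponents are monotone and at most ln k, so the limits exist. Letting ε → 0 and then φ → ∞ shows that they are equal. ∎

For small noise, the exponent per solution of exact m-best search is thus the exponent of worst-case approximation.

## 6 Earlier Work

Lawler's procedure [12] finds m solutions with O(mN) optimizations. Algorithms m-A\* and m-B&B are analyzed in [5] and further developed in [8]. The quantitative bounds there assume an exact heuristic or use the size of the whole search space.

The effect of heuristic error on A\* is a classical subject [16]. Dinh, Dinh, Michel and Russell [7] bound its effort by the number of near-optimal solutions, which is the idea behind Proposition 1. Helmert and Röger [11] show that constant additive error can cause exponential search in standard planning domains.

The isolation lemma [13] and the winner gap of Beier and Vöcking [1] bound the distance between the two best solutions under random weights. Lemma 1 borrows their device of exposing one weight last. Röglin and Teng [17] extend the gap analysis to the distance from the optimum to later solutions, and Friedlander [9] studies the smoothed stability radius of the optimum. Theorem 6 is a counterpart, for exponential time, of the connection in [1, 17] between smoothed polynomial and pseudopolynomial complexity.

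The closest bounds on search trees are those of Dey, Dubey and Molinaro [6] and of Borst, Dadush, Huiberts and Tiwari [2]. The latter consider integer programs with n binary variables, r constraints and random logconcave data. For integrality gap at most G, they bound the best-first tree by $n^{O(r)}e^{2\sqrt{2nG}}$ with good probability. A square-root exponent for one solution thus already appears there, with a random constraint matrix.

These probabilistic results measure costs from the optimum. To our knowledge, the bound for a window starting at an arbitrary rank, the decrease of its exponent with m, and the sharp constant π²/3 are new.

## 7 Conclusion

For arbitrary problems with randomly perturbed costs and heuristics of bounded additive error, we showed that the effort of m-A\* per solution is governed by Γ(m, λ). It bounds the expected logarithm of that effort up to an additive ln(25dN), and it is attained in the range stated in Theorem 1. The extremal problem has no interactions at all, so no constraint structure can worsen the leading term.

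For the expected number of nodes, we determined the exponent only up to a constant factor. Finding that constant remains open, as does deciding whether the upper bound with π²/3 holds with probability tending to 1.

## References

1. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 35(4), 2006.
2. S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.
3. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.
4. R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113, 1999.
5. R. Dechter and N. Flerova. Heuristic search for m best solutions with applications to graphical models. University of California, Irvine.
6. S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
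7. H. Dinh, H. Dinh, L. Michel, and A. Russell. The time complexity of A\* with approximate heuristics on multiple-solution search spaces. *JAIR*, 45, 2012.
8. N. Flerova, R. Marinescu, and R. Dechter. Searching for the m best solutions in graphical models. *JAIR*, 55:889–952, 2016.
9. M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
10. G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc.*, 17, 1918.
11. M. Helmert and G. Röger. How good is almost perfect? In *AAAI*, 2008.
12. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7):401–405, 1972.
13. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.
14. B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.
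15. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
16. J. Pearl. *Heuristics: Intelligent Search Strategies for Computer Problem Solving*. Addison-Wesley, 1984.
17. H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *FOCS*, 2009.
18. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.
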